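# ATTAINABLE PRESSURES AND CYCLIC RESPONSES IN TOPOLOGY OPTIMIZATION OF PLANE QUASISTATIC CONTACT PROBLEMS WITH TRESCA FRICTION

Claude

*Autonomous unpublished manuscript*

This paper determines which responses topology optimization can produce in a quasistatic contact problem. A homogeneous linearly elastic polygon, loaded by surface tractions only, is in unilateral contact with Tresca friction along a straight segment. Designs are obtained by drilling finitely many circular holes of prescribed total area. The number of holes, the perimeter and the compliance are not bounded. On a compact family of uniformly Lipschitz load histories starting from zero, a continuous assignment of nonnegative contact pressures can be approximated by such designs if and only if it is rate independent and vanishes initially. The approximation is uniform in the load and in time, and weak in space. Moreover, every continuous self-map of a cube is approximately the map by which one load cycle transforms finitely many weighted integrals of the pressure, whatever the initial state. Consequently, suitable designs run any given finite automaton with two input letters for an unlimited time. Others respond chaotically to a sinusoidal load, although the energy is uniformly convex and the friction bound is constant.

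**Keywords:** quasistatic contact problem, Tresca friction, topology optimization, attainable set, cyclic loading.

## 1. Introduction

Let an elastic body be pressed against a rigid foundation by slowly varying loads. Because of friction, the contact pressure depends on the whole loading history. Topology optimization tries to give this pressure a desired form by removing material. Myśliński (2012) posed this problem for plane unilateral contact with Tresca friction. He took weighted integrals of the normal contact stress as shape functionals, used a small circular hole as the elementary change of design, and stated a topological derivative and a necessary optimality condition.

Most work on the subject concerns the improvement of a given design. Topological derivatives (Sokołowski and Żochowski, 1999; Garreau *et al.*, 2001) were obtained for static contact by Sokołowski and Żochowski (2005) and by Fulmański *et al.* (2007). Density and phase field methods were applied to contact by Strömberg and Klarbring (2010) and Tan *et al.* (2025), and to quasistatic elastoplasticity by Almi and Stefanelli (2021). These methods do not tell which contact pressures can be reached at all.

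For linear problems with unlimited contrast, the corresponding question has been answered. Milton and Cherkaev (1995) treated elasticity tensors, Camar-Eddine and Seppecher (2003) three-dimensional elastic energies, and Guevara Vasquez *et al.* (2011) spring networks, including planar ones. These are the closest earlier results, but they involve neither contact nor memory. Aymard *et al.* (2024) designed interfaces with specified relations between the normal force and the friction force.

A second question concerns repeated loading. In the standard models of cyclic plasticity, where the energy is quadratic, the stress approaches a regime with the period of the load (Frederick and Armstrong, 1966; Krejčí, 1996; Gudoshnikov and Makarenkov, 2021). Andersson *et al.* (2013) found a doubled period in a two-node system with Coulomb friction, where the friction bound depends on the solution. Mechanical counters and more general memory devices have been designed from bistable elements (Kwakernaak and van Hecke, 2023; Shohat and van Hecke, 2025). Unilateral contact with Tresca friction has neither a variable friction bound nor a nonconvex energy, so one might expect its cyclic response to be simple.

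Both questions are addressed here for a homogeneous polygonal body with a straight contact boundary, a constant friction bound and no body force. Theorem 2 identifies all continuous load-to-pressure maps that can be approximated, on a compact family of uniformly Lipschitz loads starting from zero, by drilling circular holes. Apart from the sign of the pressure and its zero initial value, rate independence is the only restriction. Theorem 3 shows that the effect of one load cycle on finitely many weighted integrals of the pressure can be prescribed by an arbitrary continuous self-map of a cube, up to any tolerance. This holds from every initial state, so it can be iterated indefinitely, and it yields finite automata and chaos. Both theorems concern all solutions; uniqueness is not assumed.

The pressure is observed through integrals against Lipschitz weights, and nothing is claimed about its pointwise maximum. The number of holes, the perimeter and the compliance of the designs are unrestricted.

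Several known ideas enter the proofs. The truss construction is a variant of those of Camar-Eddine and Seppecher (2003) and Guevara Vasquez *et al.* (2011). The limit passage follows the pattern of Mielke *et al.* (2008). The use of the Stone–Weierstrass theorem for operators with memory is classical (Boyd and Chua, 1985), and our functionals separating load histories resemble the tropical iterated sums of Diehl *et al.* (2022). The construction in Section 5 imitates the master–slave flip-flop of digital circuits.

Section 2 formulates the problem. Section 3 shows that every finite system of springs, frictional sliders and unilateral supports can be imitated by a perforated body. Sections 4 and 5 contain the two main theorems.

We write $x^+=\max(x,0)$ and $e(v)$ for the symmetric gradient of $v$. A dot denotes the time derivative, and the subscripts $N$ and $T$ denote normal and tangential components. Rigid motions are infinitesimal.

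## 2. Problem formulation

Let $D\subset\mathbb R^2$ be the interior of a simple polygon. Its boundary consists of a closed arc $\Gamma_0$, a closed straight segment $\Gamma_2$ disjoint from $\Gamma_0$, and the remaining part $\Gamma_1$. All three have positive length. Fix $V\in(0,|D|)$. The admissible domains are

$$U_{\rm ad}=\Big\{\Omega=D\setminus\bigcup_{i=1}^{l}\bar B_i:\ l\in\mathbb N,\ \bar B_i\subset D\text{ are disjoint closed discs},\ |\Omega|=V\Big\}.\tag{1}$$

The elasticity tensor $\mathbb C$ is constant, symmetric and positive definite. The friction bound $g>0$ is constant. A load is a Lipschitz function $p$ from $I=[0,T]$ to $Y=L^2(\Gamma_1;\mathbb R^2)$. With the outward normal $n$, the displacement $u$ satisfies

$$\operatorname{div}\sigma=0,\quad \sigma=\mathbb Ce(u)\quad\text{in }\Omega,\tag{2}$$

$$u=0\text{ on }\Gamma_0,\quad \sigma n=p\text{ on }\Gamma_1,\quad \sigma n=0\text{ on the holes},\tag{3}$$

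$$u_N\le0,\quad\sigma_N\le0,\quad u_N\sigma_N=0\quad\text{on }\Gamma_2,\tag{4}$$

$$|\sigma_T|\le g,\quad\sigma_T\dot u_T+g|\dot u_T|=0\quad\text{on }\Gamma_2.\tag{5}$$

**2.1. Variational formulation.** Put

$$F=\{v\in H^1(\Omega;\mathbb R^2):v=0\text{ on }\Gamma_0\},\qquad K=\{v\in F:v_N\le0\text{ on }\Gamma_2\},$$

$$a(u,v)=\int_\Omega\mathbb Ce(u):e(v)\,dx,\qquad j(v)=g\int_{\Gamma_2}|v_T|\,ds,\qquad\langle p,v\rangle=\int_{\Gamma_1}p\cdot v\,ds.$$

A *solution* is a function $u\in H^1(0,T;F)$ with values in $K$ such that

$$a(u,v-u)+j(v-u)\ge\langle p,v-u\rangle\quad\text{for all }v\in K,\ t\in I,\tag{6}$$

$$a(u,\dot u)+j(\dot u)=\langle p,\dot u\rangle\quad\text{for almost all }t.\tag{7}$$

It *starts from rest* if $u(0)=0$. By the subdifferential sum rule, (6) provides a function $\sigma_T$ with $|\sigma_T|\le g$ and a unique finite nonnegative measure $\mu=-\sigma_N$ on $\Gamma_2$, the *contact pressure*, such that

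$$a(u,v)=\langle p,v\rangle-\int_{\Gamma_2}v_N\,d\mu+\int_{\Gamma_2}\sigma_Tv_T\,ds\quad(v\in F),\qquad\int_{\Gamma_2}u_N\,d\mu=0.\tag{8}$$

The function $s\mapsto\int u_N(s)\,d\mu(t)$ is maximal at $s=t$. Hence $\int\dot u_N\,d\mu=0$ for almost all $t$, and (7) is the friction law in (5).

If $u$ is a solution for $\mathbb C$, then $\varepsilon u$ is a solution for $\varepsilon^{-1}\mathbb C$ with the same pressure.

The next facts are standard (Mielke and Roubíček, 2015). Let $\|v\|=a(v,v)^{1/2}$, and let $C_\Omega$ be the best constant in $\|v\|_{L^2(\partial D)}\le C_\Omega\|v\|$.

**Lemma 1.** *(i) Every solution satisfies*

$$\|u(t)\|\le C_\Omega\big(\|p(t)\|_Y+g|\Gamma_2|^{1/2}\big),\qquad\|\dot u\|\le C_\Omega\operatorname{Lip}(p).\tag{9}$$

*(ii) Let $p_m\to p$ uniformly, with a common Lipschitz constant and a common initial value. Let $u^0\in K$ satisfy (6) at $t=0$. On time grids $(t_k)$ with step tending to zero, let $u^k$ minimize*

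$$\tfrac12a(v,v)+j(v-u^{k-1})-\langle p_m(t_k),v\rangle$$

*over $K$. Then a subsequence of the piecewise affine interpolants converges weakly in $F$, for every $t$, to a solution with load $p$ and initial value $u^0$. In particular, solutions exist.*

*Proof.* The first bound is (6) with $v=0$. Integrating (7) and subtracting (6) at time $s$ with $v=u(t)$ gives

$$\tfrac12\|u(t)-u(s)\|^2\le\int_s^t\langle p(r)-p(s),\dot u(r)\rangle\,dr.$$

Divide by $(t-s)^2$ and let $t\downarrow s$ at a Lebesgue point of $\dot u$. This gives the second bound.

In (ii), each $u^k$ satisfies (6), and the increment $w=u^k-u^{k-1}$ satisfies $a(u^k,w)+j(w)\le\langle p_m(t_k),w\rangle$. Together with (6) for $u^{k-1}$, this shows that the interpolants are uniformly Lipschitz. By lower semicontinuity and compactness of the trace, a limit satisfies (6) and the integral of (7) with "$\le$". The opposite pointwise inequality follows from (6) with $v=u(t+s)$ and $s\downarrow0$. ■

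**2.2. Topology optimization problem.** Up to sign, the shape functionals of Myśliński (2012) are the integrals $\int\phi\,d\mu(t)$. We use all Lipschitz weights at once. Let $\mathcal M$ be the set of finite nonnegative measures on $\Gamma_2$, with the distance given by

$$\|\mu\|_*=\sup\Big\{\int\phi\,d\mu:\ |\phi|\le1,\ \operatorname{Lip}(\phi)\le1\Big\}.$$

By (8) and (9), the pressure of a solution is a Lipschitz curve in $\mathcal M$. A *load family* is a compact subset $\mathcal L$ of $C(I;Y)$ whose members have a common Lipschitz constant.

**Definition 1.** Let $\mathcal L$ be a load family with $p(0)=0$ for all $p\in\mathcal L$. A map $\Phi:\mathcal L\times I\to\mathcal M$ is *attainable* if, for each $\eta>0$, there is $\Omega\in U_{\rm ad}$ such that

$$\max_{t\in I}\|\mu(t)-\Phi(p,t)\|_*\le\eta\tag{10}$$

for every $p\in\mathcal L$ and every solution in $\Omega$ with load $p$ that starts from rest.

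The problem is to describe the attainable maps.

## 3. Synthesis of perforated bodies

Let finitely many *cut points* divide $\partial D$ into closed arcs $\gamma_0=\Gamma_0,\gamma_1,\dots,\gamma_N$. For $i\ge1$, each $\gamma_i$ is a segment contained in $\Gamma_2$ or in $\bar\Gamma_1$. Let $Q$ be the space of tuples $q=(q_0,\dots,q_N)$ of rigid motions with $q_0=0$. We identify $q$ with the function on $\partial D$ equal to $q_i$ on $\gamma_i$.

We first show that drilling can make the arcs move almost rigidly, with any prescribed stiffness up to a scalar factor.

**3.1. Trusses.** Let $B$ be an open disc. For each $i=0,\dots,N$ choose two *terminals* on $\partial B$, all distinct. A *truss* consists of these terminals, finitely many inner nodes in $B$, and bars with stiffnesses $\kappa_k>0$ joining pairs of nodes.

Displace the terminals of index $i$ by $q_i$ and each inner node $c$ by a vector $w_c$. The elongation $\Delta_k(q,w)$ of a bar is the component along the bar of the difference of its end displacements. The *condensed form* is

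$$\min_w\sum_k\kappa_k\Delta_k(q,w)^2 .$$

A truss is *nondegenerate* if the minimizer is unique.

**Lemma 2.** *Every positive definite quadratic form on $Q$ is a limit of condensed forms of nondegenerate trusses whose bars meet only at common ends.*

*Proof.* At first we allow bars to cross or overlap. Call a truss *simple* if it is built by adding inner nodes one at a time, each joined to earlier nodes by two nonparallel bars. For fixed $q$, the elongations of a simple truss are affine coordinates on the space of all $w$. There is therefore a unique displacement $w(q)$ without elongations, and adding nodes does not change it at the old nodes.

A node joined to the two terminals of index $0$ has $w_c(q)=0$. Such *fixed* nodes can be placed anywhere in $B$ off one line. Say that a node $c$ *carries* a nonzero linear form $\xi$ on $Q$ if $w_c(q)=\xi(q)y$ for some vector $y\ne0$. We use two operations.

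(a) Suppose that $\xi(q)\not\equiv 0$ is the scalar product of the displacement of a node $c$ with a vector $\tau$, and that the line $c+\mathbb R\tau$ meets $B$. Put a new node anywhere else on this line in $B$. Join it to $c$ and to a fixed node off the line. The new node carries $\xi$.

(b) Suppose that nodes $c,c'$ at different positions carry $\xi,\xi'$, with vectors $y,y'$. Choose $c''\in B$ so that $c''-c$ and $c''-c'$ are not parallel and are not orthogonal to $y$ and $y'$, respectively. Join $c''$ to $c$ and $c'$. Every linear combination of $\xi$ and $\xi'$ then has the form $w_{c''}(q)\cdot\tau$, and (a) applies to it if it is nonzero.

The forms to which (a) applies at the terminals span the dual of $Q$, because a rigid motion is determined by its values at two points. Hence every $\xi\ne0$ is carried by a node of a simple truss.

Join this node by one extra bar, not orthogonal to $y$, to a new fixed node. The elongation of the extra bar is $\alpha\xi(q)+b\cdot\Delta$, where $\alpha\ne0$, $b$ is a constant vector, and $\Delta$ lists the other elongations. With unit stiffnesses, the condensed form is $\alpha^2\xi^2/(1+|b|^2)$. Rescaling gives $\xi^2$. A union of such trusses with separate inner nodes is nondegenerate and gives any sum of squares.

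By nondegeneracy, the condensed form depends continuously on the inner nodes. Every bar has an inner end. We can thus perturb these nodes so that no three nodes are collinear and no three bars pass through a point other than a node. Finally, put a node at each crossing, and give each piece of a bar the original stiffness divided by its relative length. The two components of a new nodal displacement along the crossing bars are independent. Minimizing over them restores the previous energy, with a unique minimizer. ■

**3.2. Perforated domains.**

**Lemma 3.** *Let $a_*$ be a scalar product on $Q$ with norm $|\cdot|$, and let $0<\eta<1$. There exist $\Omega\in U_{\rm ad}$, $\varepsilon>0$, linear maps $R:F\to Q$ and $E:Q\to F$, a field $\zeta\in F$, and a Lipschitz function $\chi:\partial D\to[0,1]$ vanishing near the cut points, with the following properties. For the scalar product $(v,v')=\varepsilon^{-1}a(v,v')$ and its norm $\|\cdot\|$,*

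$$\|v-Rv\|_{L^2(\partial D)}\le\eta\|v\|,\tag{11}$$

$$Eq=\chi q\text{ on }\partial D,\qquad REq=q,\tag{12}$$

$$|(v,Eq)-a_*(Rv,q)|\le\eta\|v\|\,|q|,\tag{13}$$

$$\zeta=(1-\chi)n\text{ on }\Gamma_2,\qquad\|\zeta\|\le\eta.\tag{14}$$

Taking first $v=Eq$ and then $q=Rv$ in (13), we see that (12) and (13) imply

$$\|Eq\|\le(1+\eta)|q|,\qquad|Rv|\le(1+2\eta)\|v\|.\tag{15}$$

*Proof.* *Step 1: Division of the body.* Fix a small open disc $B$ with $\bar B\subset D$. Join the cut points to $\partial B$ by disjoint polygonal lines. Remove from $D\setminus\bar B$ thin channels around these lines which taper to a wedge at the cut points. This leaves Lipschitz domains $P_0,\dots,P_N$ such that:

- their closures meet only at cut points, and $\partial P_i\cap\partial D=\gamma_i$;
- $P_i$ is a circular sector near each end of $\gamma_i$;
- $\partial P_i$ contains an arc of $\partial B$.

If $B$ and the channels are small, then $|D\setminus\bigcup P_i|<|D|-V$. By Vitali's theorem, we can also choose a finite union $Z$ of disjoint closed discs in $\bigcup P_i$ with $|Z|>|D|-V$.

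Put the two terminals of index $i$ in the interior of the arc belonging to $P_i$. By (15), it suffices to prove the lemma for a dense set of scalar products. We may therefore assume that $a_*$ is the condensed form of a truss from Lemma 2.

*Step 2: The skeleton.* Surround every node by a disc of a small fixed radius $r$. The closed discs are disjoint, avoid $Z$, and meet only the bars ending at their centres. Inner discs lie in $B$, and terminal discs of index $i$ lie in $B\cup\bar P_i$.

For a bar of length $L_k$ and unit direction $\tau_k$, define a symmetric tensor $S_k$ and a number $Y_k>0$ by

$$\mathbb CS_k=Y_k\,\tau_k\otimes\tau_k,\qquad S_k:\tau_k\otimes\tau_k=1.$$

Replace the bar by a rectangle with this axis and with width $\varepsilon\kappa_k(L_k-2r)/Y_k$.

Let $h>0$ be small. The *block* $G_i$ is obtained from $P_i$ by removing $Z$ and the closed discs of radius $h$ about the cut points, and adding the two terminal discs. At each cut point $b$ add the *ligament*

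$$\Lambda_b=\{x\in D:\ |x-b|<2h,\ \operatorname{dist}(x,\partial D)<\varepsilon^2h\}.$$

The skeleton $\omega$ is the union of the blocks, inner discs, rectangles and ligaments. It contains a neighbourhood of $\partial D$ in $D$. Until Step 6, the scalar product is computed over $\omega$, and constants $C$ do not depend on the small parameters $\varepsilon$ and $h$.

*Step 3: Rigid parts.* On each inner disc, define the rigid part of $v$ by $L^2$-projection onto the rigid motions. For $G_i$ with $i\ge1$, use the projection on one of its terminal discs. For $G_0$, take zero. The rigid parts on the blocks form $Rv$. Those on the inner discs, evaluated at the centres, form a nodal displacement $w(v)$.

On each block or inner disc, the difference between $v$ and its rigid part has an extension $\tilde v$ with

$$\|\tilde v\|_{H^1(\mathbb R^2)}\le C\|e(v)\|_{L^2(\omega)}\le C\varepsilon^{1/2}\|v\|.\tag{16}$$

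This is Korn's inequality, with the clamping used for $G_0$. To see that the constant is independent of $h$, first extend $v$ from the annular sector $h<|x-b|<2h$ into the removed tip. Do this by subtracting a rigid motion, extending, and adding the rigid motion back. By scale invariance, the strain of the extension is bounded in $L^2$ by $C$ times that of $v$. Then apply Korn's inequality on a fixed domain.

The trace of $\tilde v$ on a line is bounded in $L^4$ by its $H^1$ norm. Hence its mean over a segment of length comparable to $\varepsilon$ is at most $C\varepsilon^{1/4}\|v\|$.

*Step 4: The map $E$.* Define on $\bar D$

$$\chi(x)=\min\big\{1,\ \big(2h^{-1}\operatorname{dist}(x,\text{cut points})-1\big)^+\big\}.$$

Put $Eq=q_i$ on $G_i$ and on $Z\cap P_i$. On a ligament, put $Eq=\chi q_i$ inside $P_i$ and $Eq=0$ elsewhere. This is continuous for small $\varepsilon$, since the part of the ligament where $\chi>0$ lies in the two adjacent domains $P_i$. On the inner discs, let $Eq$ be the translations $w^q$ minimizing the truss energy for $q$.

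On a rectangle use the axial coordinate $s\in[0,L_k]$ and the transverse coordinate $y$. For $s\le r$ and $s\ge L_k-r$, continue the rigid motion of the corresponding end. Between these values set, in the same frame,

$$Eq=\big(\varphi(s)-y\psi'(s),\ \psi(s)\big)+\alpha\,\vartheta(s)\,y\,\big(2(S_k)_{12},\ (S_k)_{22}\big).$$

Here $\varphi$ is affine and matches the axial displacements of the two ends, so that $\alpha:=\varphi'=\Delta_k(q,w^q)/(L_k-2r)$. The cubic $\psi$ matches their transverse displacements and rotations. The function $\vartheta$ vanishes at $s=r$ and $s=L_k-r$, and rises linearly to $1$ over a distance $\varepsilon$. Thus $Eq$ is Lipschitz, and (12) holds.

Consider the part $r-\varepsilon<s<L_k-r+\varepsilon$ of the rectangle. There $e(Eq)-\alpha S_k$ is $O(\varepsilon)|q|$, except on an area $O(\varepsilon^2)$ where it is $O(1)|q|$. Its $L^2$ norm is therefore at most $C\varepsilon|q|$. The contribution of this part to $(v,Eq)$ is

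$$\varepsilon^{-1}\alpha Y_k\iint\partial_s(v\cdot\tau_k)\,ds\,dy+O(\varepsilon^{1/2})\|v\|\,|q|.$$

The first term is $\kappa_k\Delta_k(q,w^q)$ times the difference of the means of $v\cdot\tau_k$ over the two end sections. These sections lie in the nodal discs and are symmetric about the axis. By Step 3, the difference of the means is $\Delta_k(Rv,w(v))+O(\varepsilon^{1/4})\|v\|$. Since $w^q$ is a minimizer,

$$\sum_k\kappa_k\Delta_k(q,w^q)\,\Delta_k(Rv,w(v))=a_*(Rv,q).$$

Elsewhere $e(Eq)$ vanishes, except on the ligaments. There it is $O(h^{-1})|q|$ on an area $O(\varepsilon^2h^2)$, and it contributes $O(\varepsilon^{1/2})\|v\||q|$. This proves (13) with $C\varepsilon^{1/4}$ in place of $\eta$. In particular, $|Rv|\le C\|v\|$.

Let $\zeta$ be the product of $1-\chi$, the normal to $\Gamma_2$, and a fixed smooth cutoff equal to $1$ near $\Gamma_2$ and to $0$ near $\Gamma_0$. The same ligament estimate gives $\|\zeta\|\le C\varepsilon^{1/2}$.

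*Step 5: The trace.* Outside the discs $B(b,h)$, (16) gives (11) with the constant $C\varepsilon^{1/2}$. For fixed $\varepsilon$, the domain $(\Lambda_b-b)/h$ is Lipschitz and independent of $h$. Korn's and the trace inequalities on it give, after scaling,

$$\|v\|^2_{L^2(\partial D\cap B(b,h))}\le C_\varepsilon\Big(h\|e(v)\|^2_{L^2(\Lambda_b)}+\|v\|^2_{L^2(\partial D\cap B(b,2h)\setminus B(b,h))}\Big).$$

The last trace is taken on the blocks, where its $L^4$ norm is at most $C\|v\|$. The right-hand side is thus at most $C_\varepsilon h^{1/2}\|v\|^2$. Also, $\|Rv\|^2_{L^2(\partial D\cap B(b,h))}\le Ch\|v\|^2$. Choosing first $\varepsilon$ and then $h$, we obtain (11)–(14) on $\omega$ with $\eta/2$.

*Step 6: Drilling.* Extend $Eq$, linearly in $q$, to a Lipschitz field on $D$. The open set $O=D\setminus\overline{\omega\cup Z}$ has area less than $|D|-V$ for small $h$. By Vitali's theorem, drill finitely many disjoint closed discs in $O$, leaving an area at most $\delta$ of it. Then drill concentric discs inside the discs of $Z$ so that the remaining domain $\Omega$ has area exactly $V$.

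Since $\omega\subset\Omega$, the norm $\|v\|$ can only increase. The fields $Eq$ and $\zeta$ have no strain on $Z$. The material left in $O$ changes (13) and (14) by at most $C_{\varepsilon,h}\delta^{1/2}$. It remains to take $\delta$ small. ■

**3.3. Lumped systems.** A *lumped system* $\Sigma$ has finitely many variables $x_j$, each called a *switch* or a *slider*. Its data are a symmetric positive definite matrix $A$, a matrix $G$, and a threshold $g_j>0$ for each slider. For a Lipschitz vector input $\ell(t)$, a solution is a Lipschitz function $x(t)$ whose *reactions* $\lambda=Ax-G\ell$ satisfy

$$x_j\ge0,\quad\lambda_j\ge0,\quad x_j\lambda_j=0\qquad\text{for switches},\tag{17}$$

$$|\lambda_j|\le g_j,\quad\lambda_j\dot x_j+g_j|\dot x_j|=0\qquad\text{for sliders}.\tag{18}$$

The reactions are the gradient of the energy $\frac12Ax\cdot x-G\ell\cdot x$, to which any function of $\ell$ may be added. Multiplying $\lambda=Ax-G\ell$ by $x$ gives

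$$|x|\le C(1+|\ell|).\tag{19}$$

Call a linear map $\Pi$ from $Y$ to a Euclidean space *coarse* if $\Pi p$ depends only on the resultants of $p$ over finitely many segments of $\Gamma_1$.

**Theorem 1.** *Let a lumped system $\Sigma$, a coarse input map $\Pi$, a load family $\mathcal L$ and $\eta>0$ be given. For each switch choose $s_j\in\Gamma_2$ and $c_j\ge0$. There is a sequence $\Omega_m\in U_{\rm ad}$ with the following property.*

*Suppose that, for infinitely many $m$, $u_m$ is a solution in $\Omega_m$ with a load $p_m\in\mathcal L$, an arbitrary initial state, and pressure $\mu_m$. Then, along a subsequence, $p_m\to p\in\mathcal L$ and*

$$\limsup_m\ \max_{t\in I}\Big\|\mu_m(t)-\sum_{\rm switches}c_j\lambda_j(t)\delta_{s_j}\Big\|_*\le\eta\tag{20}$$

*for some solution $x$ of $\Sigma$ with input $\Pi p$. If the $u_m$ start from rest, then $x(0)=0$.*

*Proof.* The reactions are uniformly bounded by (19). We may therefore assume that all $c_j$ are positive and all $s_j$ are distinct. Choose the cut points so that every variable has its own segment in $\Gamma_2$, and so that the segment of a switch is short and contains $s_j$. Include the ends of the segments defining $\Pi$ among the cut points.

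On a segment $\gamma_i\subset\Gamma_2$, a rigid motion is determined by its constant tangential component and by the two openings $-q_N$ at the ends. The condition $q_N\le0$ means that both openings are nonnegative. For a switch, let $x_j$ be $c_j$ times the left opening of its segment. For a slider, let $x_j$ be $g|\gamma_i|/g_j$ times the tangential component. Collect the remaining openings and tangential components in $x'$.

Let $w$ list the translations and rotations of the segments in $\bar\Gamma_1$. Then $\langle p,q\rangle=\hat p\cdot w$, where $\hat p$ lists resultants and moments, and $\Pi p=M\hat p$ for some matrix $M$. Define

$$a_*(q,q)=Ax\cdot x+|x'|^2+|w-M^\top G^\top x|^2.\tag{21}$$

Let $\Omega_m$ be given by Lemma 3 with accuracy tending to zero. We rescale the solutions as in Section 2.1, so that they solve (6)–(7) for the scalar products of that lemma.

By (11) and (15), the trace constants are bounded. By (9), $\|u_m\|$ and $\|\dot u_m\|$ are uniformly bounded. Along a subsequence, $p_m\to p$ and $R_mu_m\to q$ uniformly, with $q$ Lipschitz. By (11), the traces of $u_m$ converge to $q$ in $C(I;L^2(\partial D))$, and their time derivatives converge weakly in $L^2$. In particular, $q_N\le0$ on $\Gamma_2$.

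Let $\hat q\in Q$ satisfy $\hat q_N\le0$ on $\Gamma_2$. By (12), $E_m\hat q$ is admissible in (6). Its trace tends to $\hat q$ by (11). Using (13), we get

$$\limsup_m\|u_m(t)\|^2\le a_*(q,\hat q)+j(\hat q-q)-\langle p,\hat q-q\rangle.$$

By (15), $\liminf_m\|u_m(t)\|^2\ge a_*(q,q)$. Thus $q$ satisfies (6) in $Q$. The choice $\hat q=q(t)$ also shows that $\|u_m(t)\|^2\to a_*(q(t),q(t))$ for every $t$. Integrating (7) and using lower semicontinuity, we obtain

$$\int_0^T\big(a_*(q,\dot q)+j(\dot q)-\langle p,\dot q\rangle\big)\,dt\le0.\tag{22}$$

In our coordinates, (6) gives $w-M^\top G^\top x=\hat p$. The reactions conjugate to $x$ are therefore $\lambda=Ax-G\Pi p$, and those conjugate to $x'$ are $x'$. Moreover, (6) gives (17) for all openings and the bound in (18) for all tangential components. In particular, the openings contained in $x'$ vanish, together with their reactions.

The integrand in (22) is a sum over the coordinates. The terms belonging to $w$ and to the openings vanish almost everywhere, and each tangential term is nonnegative. Hence all terms vanish, and $x$ solves $\Sigma$.

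Finally, let $n^i\in Q$ be the translation by $n$ on $\gamma_i\subset\Gamma_2$ and zero on the other arcs. By (8) and (13), uniformly in time,

$$\int_{\gamma_i}\chi_m\,d\mu_m=-(u_m,E_mn^i)\longrightarrow-a_*(q,n^i).$$

The limit is the sum of the reactions conjugate to the two openings of $\gamma_i$. It is $c_j\lambda_j$ on the segment of a switch and zero on the other segments. Testing (8) with $\zeta_m$ shows that $\int(1-\chi_m)\,d\mu_m\to0$ uniformly. If the switch segments were chosen short enough, (20) follows. ■

**3.4. Systems coupled in one direction.** Consider a slider $z$ with reaction $z-h(t)$ and threshold $\rho$. By (18),

$$|z-h|\le\rho,\qquad\dot z>0\ \Rightarrow\ z=h-\rho,\qquad\dot z<0\ \Rightarrow\ z=h+\rho.\tag{23}$$

If $z(0)=h(0)=0$, then $z=\mathcal P_\rho[h]$ is the play operator. It is 1-Lipschitz in the maximum norm (Brokate and Sprekels, 1996).

A *signal* is an operator built from the components of an input $\ell$ by finitely many linear combinations, positive parts and plays. It is *static* if no play is used. Absolute values, maxima and minima of signals are signals.

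Elastic interactions are reciprocal. The next lemma shows that they can nevertheless transmit signals in one direction with arbitrary accuracy.

**Lemma 4.** *Let $\Sigma_0$ be a lumped system and $h[\ell]$ a vector of signals of the dimension of its input. Let $\ell_{\max},\eta>0$. There is a lumped system $\Sigma$ with input $\ell$, containing the variables of $\Sigma_0$, with the following property.*

*Consider a solution of $\Sigma$ with $|\ell|\le\ell_{\max}$. Assume either that the signals are static, or that $\ell$ and the solution vanish at $t=0$. Then the variables of $\Sigma_0$ and their reactions form a solution of $\Sigma_0$ for an input $\tilde h$ with $|\tilde h-h[\ell]|\le\eta$.*

*Proof.* Number the nonlinear operations $1,\dots,r$ in the order of evaluation, and denote their outputs by $y_k$. The argument $f_k$ of operation $k$ is linear in $\ell,y_1,\dots,y_{k-1}$. The final output $\tilde h$ is linear in $\ell$ and $y$.

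Let $x$, $A_0$, $G_0$ belong to $\Sigma_0$. For small $\delta>0$, take the energy

$$\frac12\sum_{k=1}^r\delta^{k-r-1}(y_k-f_k)^2+\frac12\big|A_0^{1/2}x-A_0^{-1/2}G_0\tilde h\big|^2.$$

Its quadratic part in $(y,x)$ is positive definite because of the triangular structure. Make $y_k$ a switch if operation $k$ is a positive part. Make it a slider with threshold $\delta^{k-r-1}\rho_k$ if the operation is $\mathcal P_{\rho_k}$.

The reaction of $x$ is $A_0x-G_0\tilde h$, as required. The reaction of $y_k$ is $\delta^{k-r-1}(y_k-f_k-\epsilon_k)$, where $\epsilon_k$ comes from the later terms of the energy. By (19) for $\Sigma_0$,

$$|\epsilon_k|\le C\delta(|y|+|x|+|\ell|)\le C\delta(1+|y|+|\ell|).$$

Hence $y_k=(f_k+\epsilon_k)^+$ or $y_k=\mathcal P_{\rho_k}[f_k+\epsilon_k]$. Both operations are 1-Lipschitz. If $y^0$ denotes the exact outputs, induction on $k$ gives

$$\|y-y^0\|_\infty\le C\delta\big(1+\ell_{\max}+\|y-y^0\|_\infty\big).$$

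The assertion follows for small $\delta$. ■

## 4. Attainable contact pressures

For a load $p$, put $s(t)=\int_0^t\|\dot p\|_Y$. Write $p=\bar p\circ s$, where $\bar p$ is parametrized by arc length. The *load path* of the pair $(p,t)$ is the restriction of $\bar p$ to $[0,s(t)]$. A map $\Phi$ is *rate independent* if $\Phi(p,t)$ depends only on this path. Such a map is in particular causal.

**Theorem 2.** *In the setting of Section 2, let $\mathcal L$ be a load family with $p(0)=0$ for all $p\in\mathcal L$. A continuous map $\Phi:\mathcal L\times I\to\mathcal M$ is attainable if and only if it is rate independent and $\Phi(p,0)=0$ for all $p\in\mathcal L$.*

*Proof.* *Necessity.* At rest the pressure is zero. Suppose that $(p,t)$ and $(p',t')$ have the same path. In any design, take a solution from rest along this path, parametrized by arc length. Its compositions with the two arc length functions are solutions on $[0,t]$ and $[0,t']$. By Lemma 1 they extend to $I$. Their pressures at $t$ and $t'$ coincide, so (10) gives $\|\Phi(p,t)-\Phi(p',t')\|_*\le2\eta$ for every $\eta$.

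*Sufficiency.* Let $\Pi_k$ be averaging over the dyadic subsegments of order $k$ of the straight pieces of $\Gamma_1$. These maps are coarse and nested, and they converge strongly to the identity. Let $\mathcal S$ be the set of functions on $X=\mathcal L\times I$ given by a signal of $\Pi_kp$ for some $k$. It is a vector lattice of continuous functions on a compact space.

*Step 1: Finite sequences determine a path.* Say that a curve *visits* $(c_1,\dots,c_r)$ if it takes these values at nondecreasing times. Suppose that, for every $k$, the curves $\Pi_kp|_{[0,t]}$ and $\Pi_kp'|_{[0,t']}$ visit the same finite sequences. We claim that $(p,t)$ and $(p',t')$ have the same path.

Letting $k\to\infty$ and using compactness of the visiting times, we see that $p|_{[0,t]}$ and $p'|_{[0,t']}$ visit the same sequences. They have the same inscribed polygons, and hence the same length $L$.

Given $s\in[0,L]$ and $\epsilon>0$, inscribe a polygon in $\bar p$ with $\bar p(s)$ as a vertex. Choose it so that its parts before and after this vertex have lengths greater than $s-\epsilon$ and $L-s-\epsilon$. The same polygon is inscribed in $\bar p'$. Thus $\bar p(s)=\bar p'(s')$ for some $s'$ with $|s'-s|<\epsilon$. It follows that $\bar p=\bar p'$.

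*Step 2: Signals detect visits.* If $0\le h\le1$ and $h(0)=0$, then (23) gives

$$\mathcal R[h](t):=2\mathcal P_{1/2}[h](t)=\Big(2\max_{s\le t}h(s)-1\Big)^+.$$

This signal lies in $[0,1]$, and it equals $1$ exactly when $h$ has already reached $1$. Let $\ell$ be the coordinate vector of $\Pi_kp$, with $\ell^1$-norm $|\ell|_1$. Put

$$\theta=\mathcal R\Big[\rho^{-1}\big|\,|\ell|_1-\mathcal P_\rho[|\ell|_1]\,\big|\Big].$$

Then $\theta=1$ from the first time at which $|\ell|_1=\rho$. For a sequence with $|c_1|_1\ge\rho$, define

$$\theta_0=\theta,\qquad\theta_i=\mathcal R\Big[\min\big\{\theta_{i-1},\ (\theta-|\ell-\theta c_i|_1)^+\big\}\Big].$$

By induction, $\theta_r(t)=1$ if and only if $\ell|_{[0,t]}$ visits $(c_1,\dots,c_r)$.

*Step 3: Scalar approximation.* Let $f\in C(X)$ be rate independent and vanish for $t=0$. By the lattice form of the Stone–Weierstrass theorem (Stone, 1948), $f$ lies in the uniform closure of $\mathcal S$ if any two of its values can be interpolated by one member of $\mathcal S$.

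Take two points of $X$. At a point whose path has length zero, $f$ and all signals vanish. For large $k$ and small $\rho$, we have $\theta=1$ at each of the two points whose path has positive length. A multiple of $\theta$ therefore interpolates $f$, unless the two paths have positive length and are different.

In the remaining case, Step 1 gives a sequence visited by exactly one of two projected curves. Both curves start at zero, so we may discard its leading zeros. Step 2 gives a signal equal to $1$ at one point and less than $1$ at the other. A linear combination of this signal and the preceding $\theta$ interpolates $f$.

*Step 4: Construction of the design.* Take a fine Lipschitz partition of unity $(\psi_j)$ on $\Gamma_2$, with points $s_j$ in the supports. Put $f_j=\int\psi_j\,d\Phi\ge0$. The masses of $\Phi$ are bounded, so $\sum f_j\delta_{s_j}$ is uniformly close to $\Phi$. By Step 3, each $f_j$ is uniformly close to a signal $h_j$ of one common input $\Pi_kp$.

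Let $\Sigma_0$ consist of switches with reactions $\lambda_j=x_j+\tilde h_j$. Then $\lambda_j=\tilde h_j^+$. Lemma 4 yields a lumped system in which every solution from rest satisfies

$$\max_t\Big\|\sum_j\lambda_j(t)\delta_{s_j}-\Phi(p,t)\Big\|_*\le\eta/3\qquad(p\in\mathcal L).$$

Apply Theorem 1 with accuracy $\eta/3$, weight $1$ for these switches and weight $0$ for all others. If every $\Omega_m$ had a solution violating (10), then (20) and the uniform continuity of $\Phi$ would give a contradiction. ■

For a single load history, this gives the relaxed optimization problem explicitly.

**Corollary 1.** *Let $p(0)=0$, and let $p$ be constant on no interval. Let $\mathcal J$ be a continuous functional on $C(I;\mathcal M)$. Then*

$$\inf_{\Omega\in U_{\rm ad}}\ \sup_u\mathcal J(\mu)=\inf\{\mathcal J(\mu^*):\ \mu^*\in C(I;\mathcal M),\ \mu^*(0)=0\},$$

*where $u$ runs over the solutions from rest. The same holds with $\inf_u$ in place of $\sup_u$.*

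*Proof.* Every pressure history from rest belongs to the set on the right. Different times have different load paths, so every element of that set is attainable for $\mathcal L=\{p\}$. ■

**Remark 1.** A bound on the compliance cannot be added to Theorem 2. By (8) and (9), the pressure has a Lipschitz constant in time at most $C(1+C_\Omega)\operatorname{Lip}(p)$, with $C$ independent of $\Omega$. A target that is not Lipschitz in time therefore forces $C_\Omega\to\infty$.

## 5. Response to cyclic loads

If (4) is replaced by the bilateral condition $u_N=0$, the energy distance between two solutions with the same load never increases. We now show how different the situation is when the contact may open.

**5.1. The cycle map.** Fix linearly independent tractions $p_0,p_1\in Y$. The *ramp* is the load $tp_0$, and the *cycle of amplitude* $c\in[-1,1]$ is the load

$$p_0+c\sin^2(\pi t)\,p_1,$$

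both for $t\in[0,1]$. Repeating the cycle of amplitude $1$ gives a sinusoidal load.

Fix points $s_1,\dots,s_d\in\Gamma_2$ and Lipschitz weights with $\phi_i(s_j)=\delta_{ij}$. Put

$$\xi(t)=\Big(\int\phi_i\,d\mu(t)\Big)_{i=1}^d.$$

For $d=1$ and $\phi_1=1$, this is the total normal contact force. Let $\operatorname{pr}$ be the projection onto $[0,1]^d$. A map defined on this cube is extended to $\mathbb R^d$ by composition with $\operatorname{pr}$.

**Theorem 3.** *In the setting of Section 2, let $\Psi_+,\Psi_-:[0,1]^d\to[0,1]^d$ be continuous, and let $\eta>0$. There is $\Omega\in U_{\rm ad}$ such that:*

*(i) every solution for the cycle of amplitude $\pm1$, whatever its initial state, satisfies*

$$|\xi(1)-\Psi_\pm(\xi(0))|_\infty\le\eta;$$

*(ii) every solution for the ramp that starts from rest satisfies $|\xi(1)|_\infty\le\eta$.*

*Proof.* We use two groups of sliders as registers. Friction holds one register fixed while the other is written, and switches connect and disconnect them. Fix a tolerance $\beta\in(0,1/4)$, and put $\Psi_0=\operatorname{pr}$.

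*Step 1: The registers.* A continuous function on a compact set is a uniform limit of linear combinations of positive parts of affine functions (Leshno *et al.*, 1993). For $o\in\{0,+,-\}$, choose disjoint finite index sets $N_o$, vectors $\alpha_k,c_k\in\mathbb R^d$ and numbers $b_k$ accordingly. Then choose $\delta>0$ so small that

$$\Big|\Psi_o(v)-\sum_{k\in N_o}c_k(\alpha_k\cdot v+b_k-\delta c_k\cdot w)^+\Big|_\infty\le2\beta\quad\text{for }v,w\in[-1,2]^d.\tag{24}$$

The sliders of $\Sigma_0$ are $z=(z',z'')\in\mathbb R^{2d}$, with a common threshold $\rho$. Define the *source* $v_k$ and the *target* $w_k$ by

$$(v_k,w_k)=(z'',z')\ \text{ for }k\in N_0,\qquad(v_k,w_k)=(z',z'')\ \text{ for }k\in N_+\cup N_-.$$

The inputs are scalars $h_k,f',f''$. Write $H_k=\alpha_k\cdot v_k-\delta c_k\cdot w_k+h_k$. With switches $y_k,\hat y_i,\check y_i$, take the energy

$$\frac{|z'|^2}2+\frac{|z''|^2}4+\sum_i\frac{(\hat y_i+z_i'')^2+(\check y_i-z_i'')^2}4+\sum_k\frac{(y_k+H_k)^2}{2\delta}-\sum_i(f'z_i'+f''z_i'').$$

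Its quadratic part is positive definite. By (17), the switches minimize it over nonnegative values. Therefore the reaction of $\hat y_i$ is $\frac12(z_i'')^+$, and the slider reactions are $\nabla_zU$, where

$$U=\frac12|z|^2+\frac1{2\delta}\sum_k(H_k^+)^2-\sum_i(f'z_i'+f''z_i'').$$

Choose $\rho\ge3$ so that

$$|\nabla_zU|_\infty\le\rho-1\quad\text{if }z\in[-1,2]^{2d},\ f'=f''=0,\text{ and all }h_k\le b_k.\tag{25}$$

Then choose $M>0$ so that $H_k\le0$ whenever $h_k=b_k-M$ and $|z|\le\sqrt{2d}\,(2\rho+1)$. Call *gate* $o$ *open* if $h_k=b_k$ for all $k\in N_o$, and *closed* if $h_k=b_k-M$ for all these $k$.

*Step 2: The control inputs.* We use the following stages. Each begins and ends with all gates closed and $f'=f''=0$.

- *Clamp.* All gates stay closed, and $f'=f''$ runs through $0\to\rho\to1-\rho\to0$.
- *Assignment $o$.* Gate $o$ opens. Then the force on its target runs through $0\to\rho\to-\rho\to0$, while the force on its source stays zero. Then the gate closes.

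Make the inputs continuous piecewise affine functions of $r\in[-1,1]$. As $|r|$ increases from $0$ to $1$, they perform the clamp, assignment $0$, and assignment $\pm$ according to the sign of $r$.

Each such function is the value at $\ell=(1,r)$ of a static signal, namely a linear combination of $\ell_1$, $\ell_2$ and terms $(\ell_2-r_i\ell_1)^+$. These signals are positively homogeneous.

The gradient $\nabla_zU$ is Lipschitz in the inputs. Hence Lemma 4 gives a lumped system $\Sigma$ in which, for $|\ell|\le2$, the reactions of $z$ are

$$\nabla_zU+\epsilon(t),\qquad|\epsilon|_\infty\le\beta,$$

with $U$ evaluated at the exact inputs. The reaction of $\hat y_i$ is still $\frac12(z_i'')^+$.

*Step 3: The effect of the stages.* The following arguments also apply when a stage is run backwards.

During a clamp, $U$ is 1-strongly convex in $z$ and $|\nabla_zU(0)|_\infty\le\rho$. The bound in (18) therefore gives $|z|\le\sqrt{2d}\,(2\rho+1)$, whatever the initial state. Thus all $H_k^+$ vanish, and each slider obeys (23) with $h$ within $\beta$ of $f'$. From the moment when $f'=\rho$, the slider stays above $-\beta$. From the moment when $f'=1-\rho$, it stays below $1+\beta$. It can increase only up to $\beta$ and decrease only down to $1-\beta$. Consequently,

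$$|z_{\rm end}-\operatorname{pr}z_{\rm start}|_\infty\le\beta\tag{26}$$

for each register.

Suppose that assignment $o$ starts with $z\in[-3\beta,1+3\beta]^{2d}$. As long as $z\in[-1,2]^{2d}$, the closed gates contribute nothing. By (25), the source $v$ does not move, and neither does the target $w$ while the gate opens or closes.

While the gate is open, (24) shows that $w_i$ obeys (23) with $h$ within $3\beta$ of $\Psi_o(v)_i+f$, where $f$ is the force on the target. From the moment when $f=\rho$, we have $w_i\ge\Psi_o(v)_i-3\beta$. From the moment when $f=-\rho$, we have $w_i\le\Psi_o(v)_i+3\beta$. Moreover, $w_i$ can increase only up to the second bound and decrease only down to the first. Thus $z$ stays in $[-3\beta,1+3\beta]^{2d}$, which justifies the argument throughout the stage. We obtain

$$v_{\rm end}=v_{\rm start},\qquad|w_{\rm end}-\Psi_o(v)|_\infty\le3\beta.\tag{27}$$

*Step 4: One cycle.* For $\ell=(1,\pm\sin^2\pi t)$, the stages occur in the order

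$$\text{clamp},\quad0,\quad\pm,\quad\pm,\quad0,\quad\text{clamp}.$$

After the first two stages, $z'$ is within $4\beta$ of $\operatorname{pr}z''(0)$. The next two stages keep $z'$ fixed and bring $z''$ within $3\beta$ of $\Psi_\pm(z')$. The fifth does not move $z''$, and the last adds an error of at most $\beta$. If $\varpi$ is a modulus of continuity of both extended maps $\Psi_\pm$, then

$$|z''(1)-\Psi_\pm(z''(0))|_\infty\le4\beta+\varpi(4\beta).\tag{28}$$

For $\ell=(t,0)$, the exact inputs are $h_k=t(b_k-M)\le0$ and $f'=f''=0$. Hence $\nabla_zU(0)=0$, and a solution with $z(0)=0$ has $z\equiv0$.

*Step 5: The elastic body.* Since $\Pi_kp_0$ and $\Pi_kp_1$ are independent for large $k$, there is a coarse map with $\Pi p_0=(1,0)$ and $\Pi p_1=(0,1)$. Apply Theorem 1 to the family consisting of the ramp and the two cycles. Give $\hat y_i$ the weight $2$ and the point $s_i$, and give all other switches the weight $0$.

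If the accuracy in (20) is small enough, any sequence of solutions has a subsequence along which eventually $|\xi_m-(z'')^+|_\infty\le\beta$ on $[0,1]$, for some solution of $\Sigma$. Note that $\Psi_\pm((z'')^+)=\Psi_\pm(z'')$ and that $\Psi_\pm$ has nonnegative components. By (28), the error in (i) is then at most

$$5\beta+\varpi(4\beta)+\varpi(\beta),$$

and the error in (ii) is at most $\beta$. Choose $\beta$ so that both are less than $\eta$. It is then impossible that every $\Omega_m$ has a solution violating (i) or (ii). ■

**5.2. Automata and chaos.** Take $d=1$ and $\phi_1=1$. Load the body from rest by the ramp and then by an infinite sequence of cycles. Let $\xi_0$ be the total normal contact force after the ramp, and $\xi_k$ its value after the $k$-th cycle.

**Corollary 2.** *Let $r\ge1$, let $f_+,f_-$ map $\{0,\dots,r\}$ into itself, and let $\eta>0$. There is $\Omega\in U_{\rm ad}$ such that, for every sequence of amplitudes $c_k=\pm1$ and every solution,*

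$$|\xi_k-i_k/r|\le\eta\quad\text{for all }k\ge0,\qquad\text{where }i_0=0,\ i_k=f_{c_k}(i_{k-1}).$$

*Proof.* We may assume that $\eta\le1/(4r)$. Choose $\Psi_\pm$ equal to $f_\pm(i)/r$ within distance $1/(4r)$ of $i/r$. Apply Theorem 3 and use induction on $k$. ■

The error does not accumulate. If $f_+$ is a cyclic permutation, the body counts the periods of a sinusoidal load modulo $r+1$ forever.

**Corollary 3.** *Let $I_0=[0.1,0.4]$ and $I_1=[0.6,0.9]$. There is one domain $\Omega\in U_{\rm ad}$ with the following property. For every sequence $\omega_1,\omega_2,\dots$ of zeros and ones, there are a first amplitude $c\in[-1,1]$ and a solution, with all later amplitudes equal to $1$, such that*

$$\xi_k\in I_{\omega_k}\quad\text{for all }k\ge1.$$

*Proof.* Take $\Psi_-\equiv1$. Take $\Psi_+$ equal to $0$ on $[0,0.1]\cup[0.9,1]$ and to $1$ on $[0.4,0.6]$. Apply Theorem 3 with $\eta=0.05$.

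Solutions need not depend continuously on $c$, so we use the time-discrete solutions of Lemma 1, on grids containing the integer times. These depend continuously on $c$, because they are obtained by successive uniformly convex minimizations. By (8), their total contact force is a weakly continuous affine function of the displacement, apart from a term given by the load.

Fix a number $L$ of cycles. For all sufficiently small time steps and all $c$, the discrete solutions satisfy the conclusions of Theorem 3 with error $0.1$ during the ramp and during those of the first $L$ cycles whose amplitude is $\pm1$. Otherwise, Lemma 1(ii) would produce a solution contradicting Theorem 3.

Write $\xi_k(c)$ for the discrete forces. Then $\xi_1(1)\le0.1$ and $\xi_1(-1)\ge0.9$. Hence $\xi_1$ maps some closed interval $J_1$ onto $I_{\omega_1}$.

Suppose that $k<L$ and that $\xi_k$ maps $J_k$ onto $I_{\omega_k}$. The map $\Psi_+$ sends the ends of $I_{\omega_k}$ to $0$ and $1$. Therefore $\xi_{k+1}(J_k)\supset[0.1,0.9]$, and $\xi_{k+1}$ maps some closed interval $J_{k+1}\subset J_k$ onto $I_{\omega_{k+1}}$. Any $c\in J_L$ realizes the first $L$ symbols.

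Let $L\to\infty$, with the time steps tending to zero. Lemma 1(ii) and a diagonal subsequence give the required amplitude and solution. ■

Thus a single body under a single sinusoidal load has solutions whose contact force follows every prescribed sequence of low and high values.

## 6. Conclusions

For a homogeneous polygonal body with a straight contact boundary and Tresca friction, the continuous load-to-pressure maps attainable by drilling circular holes have been characterized. On compact families of uniformly Lipschitz tractions starting from zero, and in the weak sense (10), they are exactly the nonnegative rate-independent maps that vanish initially. Drilling can also prescribe the effect of a load cycle, to any tolerance and uniformly over all initial states. Convexity of the energy and a constant friction bound therefore do not guarantee a periodic long-time response.

The constructions use many holes and very compliant structures. It remains open which responses are attainable under a fixed bound on the compliance or the perimeter, whether the pressure can be controlled pointwise, and whether the same results hold for Coulomb friction.
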